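\documentclass[aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cin}{c_{\textrm{in}}}
\newcommand{\cout}{c_{\textrm{out}}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Long-time stability of belief propagation in semisupervised clustering of sparse networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belief propagation (BP) is normally run until it converges, but the tree approximation behind its analysis lasts only $O(\log n)$ iterations on a sparse network of $n$ nodes. We analyze BP for all times. Our setting is the planted partition model with known, fixed, positive edge intensities and a fraction $\alpha$ of revealed labels, with parallel updates started from the prior. For two groups, any $\alpha>0$, any average degree $c$ and any signal strength, we prove that with high probability BP has an exact fixed point whose marginals are asymptotically Bayes-optimal. The root-mean-square distance to it after $t$ iterations is at most $\sqrt{c+1}\,(1-\alpha)^{t/2}+o(1)$, simultaneously for all $t$. Thus the convergence time, at any fixed tolerance, no longer diverges once labels are revealed, as Zhang, Moore and Zdeborov\'a observed numerically. For any number of groups, we prove that BP remains near the cavity fixed point forever whenever that fixed point satisfies two linear stability conditions on the tree. We verify both below the Kesten-Stigum threshold for small $\alpha$, so waiting longer does not take BP out of the hard regime.
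\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

The stochastic block model is the standard test case for community detection, and belief propagation (BP) is the algorithm from which its phase diagram was first derived~\cite{DKMZ}. Zhang, Moore and Zdeborov\'a~\cite{ZMZ} extended that diagram to the semisupervised setting, where a fraction $\alpha$ of the labels is revealed. They ran BP to a fixed point and recorded its accuracy and its convergence time. For two groups, any $\alpha>0$ removed the divergence of the convergence time at the detectability threshold. For many groups and small $\alpha$, BP remained at an inaccurate fixed point below the Kesten-Stigum threshold, even where an accurate one existed.

Much is now known about the accuracy. Kanade, Mossel and Schramm~\cite{KMS} and Mossel and Xu~\cite{MX} related the optimality of local algorithms to a question about trees. Yu and Polyanskiy~\cite{YP} settled that question for two groups, and Gu and Polyanskiy~\cite{GP} treated a large range of parameters for more groups. These works, like those on the unsupervised problem~\cite{MNS,HHMRS}, stop BP while the neighborhood it has explored is still a tree. They do not show that the messages stay put afterwards, or that the network has a BP fixed point resembling the predicted one.

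General convergence criteria~\cite{IFW,MK} do not fill this gap. They add up the absolute values of the influences of all neighbors, and for two groups with edge correlation $\theta$ they require roughly $c|\theta|<1$, whereas the Kesten-Stigum threshold is $c\theta^2=1$. Monotonicity arguments~\cite{Koehler} need fields of one sign. Convergence to a fixed point has been proved for a dense Gaussian analogue by Celentano, Fan and Mei~\cite{CFM}, with Gaussian tools. On sparse graphs the spectrum of linearized BP is understood at the factorized fixed point~\cite{BLM} and for independent weights~\cite{SM}. At an informative fixed point, however, the weights depend on the graph itself, and rare regions amplify perturbations by arbitrarily large factors.

Here we show that the cavity prediction holds for all times. For two groups we prove this for every $\alpha>0$ and all positive edge intensities. For any number of groups we reduce it to two linear stability conditions on the tree, and check them below the Kesten-Stigum threshold when $\alpha$ is small. We use parallel updates, with no damping or trimming, started at or near the prior. Convergence is in mean square up to an error $o(1)$, so a vanishing fraction of the messages is left uncontrolled.

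The proofs adapt ideas from three other problems:
\begin{itemize}
\item \emph{Reconstruction on trees.} We use the stringy tree lemma of Evans, Kenyon, Peres and Schulman~\cite{EKPS} to compare BP messages with noisy copies of themselves. This use of the lemma is due to Yu and Polyanskiy~\cite{YP}. It controls the variance of a perturbation. The mean, which moves BP off the Nishimori line, needs a separate argument.
\item \emph{Harmonic analysis on free groups.} Haagerup's inequality~\cite{Haagerup} splits each path in a tree into an upward and a downward part. We prove a nonlinear version, and use it to show that a lasting perturbation cannot concentrate on a small set of edges.
\item \emph{Entropy of processes on random graphs.} Counting arguments bound the entropy of any process on a random graph by its Bethe entropy~\cite{Bowen,BC}. Backhausz and Szegedy~\cite{BS} combined such bounds with Gaussian smoothing to study eigenvectors. We use them to transfer positivity of operators from the tree to the network, even when the coefficients depend on the network.
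\end{itemize}

Section~\ref{sec:sbm} defines the model and states the theorems. Section~\ref{sec:tree} verifies the stability conditions on the tree. Section~\ref{sec:network} proves that they govern BP on the network, and Section~\ref{sec:con} discusses what remains open.

\section{The Stochastic Block Model, Belief Propagation, and Stability}
\label{sec:sbm}

Each of $n$ nodes has an independent uniform label $\sigma_i\in\{1,\ldots,k\}$. The network $G$ contains each edge $ij$ independently with probability $c_{\sigma_i\sigma_j}/n$, where $c_{ab}=\cin$ if $a=b$ and $c_{ab}=\cout$ otherwise. Each label is revealed independently with probability $\alpha<1$. Throughout, $k$, $\alpha$ and the positive numbers $\cin\ne\cout$ are fixed, and $C$ denotes constants that depend only on them. Put
\[
c=\frac{\cin+(k-1)\cout}{k},\qquad \theta=\frac{\cin-\cout}{kc},\qquad
\lambda_a(\psi)=\frac1c\sum_b c_{ab}\psi_b=1+k\theta\Big(\psi_a-\frac1k\Big).
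\]
Let $u$ be the uniform distribution. The prior $q^i$ is the point mass at $\sigma_i$ if that label is revealed, and $u$ otherwise.

There is a message $\psi^e$ on each directed edge $e=(i\to\ell)$, whose \emph{tail} is $i$ and \emph{head} is $\ell$. We treat the marginal of $i$ as a message on a dummy edge $i\to\emptyset$. Write $e'\prec e$ if $e'=(j\to i)$ and $e=(i\to\ell)$ with $j\neq\ell$. The BP equations~\cite{DKMZ,ZMZ} are
\begin{equation}
\label{eq:bp}
\psi^e_a(t+1)\propto q^i_a\,\e^{-h_a(t)}\prod_{e'\prec e}\lambda_a\big(\psi^{e'}(t)\big),
\qquad
h_a(t)=\frac cn\sum_i\lambda_a\big(\psi^{i\to\emptyset}(t)\big).
\end{equation}
Starting \emph{from the prior} means $\psi^e(0)=q^i$. We measure distances by $\|\psi-\psi'\|^2=\frac1n\sum_e|\psi^e-\psi'^e|^2$, where the sum includes the dummy edges.

Locally, $G$ converges to a Poisson Galton-Watson tree $T$ with root $o$, marked with labels and revealed nodes~\cite{KMS}. Let $T_e$ be the subtree behind $e$, rooted at the tail of $e$. On $T$, started from the prior, $h_a$ does not depend on $a$, and $\psi^e(t)$ is the posterior of the tail given the observations in $T_e$ to depth $t$. This martingale converges to the \emph{cavity fixed point} $\psi_*^e$. Write $\psi_*$ for its value at the root and $\pi$ for its law.

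A node with belief $r$ that gains a child with belief $\psi$ updates its belief to
\[
\Psi(r,\psi)_a=\frac{r_a\lambda_a(\psi)}{Z(r,\psi)},\qquad Z(r,\psi)=\sum_a r_a\lambda_a(\psi).
\]
Let $T_j$ and $\psi_j$ be the subtrees and beliefs of the children of the root, and let $T'$ be a copy of $T$ with belief $\psi'$. For functions $F$ of the observations, the Mecke formula for Poisson processes gives
\begin{equation}
\label{eq:mecke}
\E\sum_jF(T_j,\psi_*)=c\,\E\int Z(r,\psi')\,F\big(T',\Psi(r,\psi')\big)\,\pi(dr).
\end{equation}

Suppose that we perturb each $\psi^e_*$ by an infinitesimal amount $f(T_e)$. After one step of~\eqref{eq:bp} the perturbation is
\begin{equation}
\label{eq:lin}
f^+(T)=\sum_j\frac{\partial\psi_*}{\partial\psi_j}\,f(T_j)-c\,\partial_\psi\Psi(\psi_*,u)\,\E f ,
\end{equation}
where the last term comes from $h$. For $f=\varphi(\psi_*)$ define $\cM\varphi=\E[f^+\mid\psi_*]$. If $f$ depends only on the observations and $F$ is a test function, then~\eqref{eq:mecke} gives
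\begin{equation}
\label{eq:dual}
\E[F(\psi_*)f^+]=\E[(PAF)(\psi_*)f],\qquad
AF(\psi)=c\int Z\,F(\Psi)\,\partial_\psi\Psi\;\pi(dr),\qquad PF=F-F(u).
\end{equation}
We call the cavity fixed point \emph{stable} if both the variance and the mean of a perturbation die out:
\begin{enumerate}
\item[(S1)] For some $\rho<1$ and all $\ell$, $\;\E\sum_{j\textrm{ at depth }\ell}\|\partial\psi_*/\partial\psi_j\|^2\le C\rho^\ell$.
\item[(S2)] The only sequence $(\varphi_t)_{t\le0}$ bounded in $L^2(\pi)$ with $\varphi_{t+1}=\cM\varphi_t$ is zero.
\end{enumerate}

\begin{theorem}[Two groups]
\label{thm:two}
Let $k=2$ and $\alpha>0$. The cavity fixed point is stable. There is a sequence $\eps_n\to0$ such that, with high probability, the equations~\eqref{eq:bp} on $G$ have an exact fixed point $\widehat\psi$, and BP started from the prior satisfies
\[
\|\psi(t)-\widehat\psi\|\le\sqrt{c+1}\,(1-\alpha)^{t/2}+\eps_n\qquad\textrm{for all }t\ge0 .
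\]
The marginals of $\widehat\psi$ equal the exact posterior marginals up to $o(1)$ in mean square.
\end{theorem}

In particular, for fixed $\eps>0$, successive iterates differ by less than $\eps$ at every time $t\ge(2/\alpha)\log(3\sqrt{c+1}/\eps)$, whatever the value of $\cout/\cin$.

\begin{theorem}[Any number of groups]
\label{thm:general}
Suppose that the cavity fixed point is stable. With high probability~\eqref{eq:bp} has an exact fixed point $\widehat\psi$, and $(G,\widehat\psi)$ converges locally to $(T,\psi_*)$. Moreover, there is a $\delta>0$, and for each $\eps>0$ a time $t_\eps$, such that the following holds with high probability. Every trajectory that starts within distance $\delta$ of the prior or of $\widehat\psi$ satisfies $\|\psi(t)-\widehat\psi\|\le\eps$ for all $t\ge t_\eps$.
\end{theorem}

The initial condition here may depend arbitrarily on $G$ and on the hidden labels.

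\begin{theorem}[Below the Kesten-Stigum threshold]
\label{thm:hard}
For any $k$, if $c\theta^2<1$, there is an $\alpha_0>0$ such that the cavity fixed point is stable for $0\le\alpha<\alpha_0$. For these $\alpha$, with high probability, BP started from the prior satisfies $\sup_t\|\psi(t)-u\|\le O(\sqrt\alpha)+o(1)$.
\end{theorem}

\section{Results on the Tree}
\label{sec:tree}

\subsection{Two groups: the variance}

For $k=2$ we describe a belief by $m=\psi_1-\psi_2$, so that $\pi$ is a symmetric law on $[-1,1]$. With $s\oplus r=(s+r)/(1+sr)$ we have $Z=1+\theta mr$ and $\Psi=\theta m\oplus r$. For $w=0,1,2$ define
\[
A_wF(m)=c\,\theta^w\int(1-r^2)^w(1+\theta mr)^{1-2w}F(\theta m\oplus r)\,\pi(dr).
\]
Then $A_1=A$ and $(A_0\Phi)''=A_2\Phi''$. By~\eqref{eq:mecke}, the sum in (S1) is $\int A_2^\ell1\,d\pi$.

Let $\cD$ be density evolution, which maps the law of the children's beliefs to the law of the root's belief. It is monotone for the convex order $\succeq$, since more informative children give a more informative parent. For a symmetric law $\nu$ of $m$, let $\nu^\eta$ be the law of $\eta m$.

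\begin{lemma}
\label{lem:stringy}
For $\eta\in[0,1]$ and $\eta'=\alpha+(1-\alpha)\eta$ we have $\cD(\nu^\eta)\succeq(\cD\nu)^{\eta'}$. Consequently, for $\alpha>0$,
\begin{equation}
\label{eq:rate}
\E|m(t)-m_*|^2\le2(1-\alpha)^{t+1},\qquad \|A_2^\ell1\|_\infty\le C(1-\alpha)^\ell .
\end{equation}
\end{lemma}

\begin{proof}
Let $M$ be the belief of an unrevealed root whose children have law $\nu$. Given the numbers $|\theta m_j|$, the children are independent binary symmetric channels. The stringy tree lemma~\cite[Theorem 6.1]{EKPS} says that the leaves of a tree of such channels are a degraded version of the leaves obtained by splitting the tree into disjoint root-to-leaf paths. So independent noise on each child is less harmful than one common noise of the same strength. That is, the belief of an unrevealed root with children of law $\nu^\eta$ dominates $\eta M$. For even convex $\Phi$,
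\[
\alpha[\Phi(1)-\Phi(\eta')]-(1-\alpha)\E[\Phi(\eta'M)-\Phi(\eta M)]
\ge\Phi'(\eta')\big[\alpha(1-\eta')-(1-\alpha)(\eta'-\eta)\big]=0 ,
\]
which proves the first claim.

Take $\nu=\pi$ and iterate from $\eta=0$. The law of $m(t)$ dominates $\pi^{\eta}$ with $1-\eta=(1-\alpha)^{t+1}$. Hence $\E|m(t)-m_*|^2=\E m_*^2-\E m(t)^2\le1-\eta^2$.

Next let $\omega(\Phi)=\int m\Phi'(m)\,\pi(dm)$. Differentiating the first claim at $\eta=1$ gives $\omega(A_0\Phi)\le(1-\alpha)\omega(\Phi)$ for smooth even convex $\Phi$, a class that $A_0$ preserves. Also $\omega(\Phi)\ge\alpha\Phi'(1)$. Applying this to $A_0^\ell m^2$ gives $\int_0^1A_2^\ell1\,dm\le(1-\alpha)^\ell/\alpha$. By induction, $A_2^\ell1$ is a positive mixture of functions $(1+am)^{-3}$ with $|a|\le|\theta|$, so its maximum is at most $C$ times its minimum.
\end{proof}

\subsection{Two groups: the mean}

To prove (S2) it suffices to show that $(PA_1)^\ell F\to0$ uniformly for every polynomial $F$, since~\eqref{eq:dual} then gives $\int F\varphi_t\,d\pi=0$. Changing the sign of $\theta$ leaves $\pi$ unchanged and only changes the sign of $A_1$ on even functions. We therefore take $\theta>0$.

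Let $\langle F,F\rangle=\sum_jF_j^2$ be the Hardy norm of a real power series $F=\sum_jF_jz^j$. The operators
\[
U_rF(z)=\frac{\sqrt{1-r^2}}{1+zr}\,F(z\oplus r),\qquad |r|<1,
\]
are unitary, and $U_rU_{r'}=U_{r\oplus r'}$. Put $\cU=\int\sqrt{1-r^2}\,U_r\,\pi(dr)$ and $\Theta z^j=\theta^{j+1}z^j$. Then $A_1=c\,\Theta\,\cU$. By the symmetry of $\pi$, the operator $\cU$ is self-adjoint and preserves parity. It is also nonnegative. Indeed, split the children of an unrevealed root into two independent Poisson halves. The identity $(1+rr')\sqrt{1-(r\oplus r')^2}=\sqrt{1-r^2}\sqrt{1-r'^2}$ shows that $\cU/(1-\alpha)$ is the square of the corresponding operator for one half. The same identity gives
\begin{equation}
\label{eq:bhatt}
\|\cU\|\le\int\sqrt{1-r^2}\,d\pi=(1-\alpha)\exp\Big(-c\int\big(1-\sqrt{1-\theta^2m^2}\big)d\pi\Big)\le\e^{-c\alpha(1-\sqrt{1-\theta^2})}.
\end{equation}

Let $\cH$ be the space of series with $F(0)=0$ and finite norm $\langle F,\Theta^{-1}F\rangle^{1/2}$. Convergence in $\cH$ implies uniform convergence on $[-1,1]$. On $\cH$, the operator $PA_1$ is compact, self-adjoint and nonnegative. Its top eigenvalue on functions of parity $\varsigma=\pm1$ is
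\[
\Lambda_\varsigma(c)=\max_F\frac{c\,\langle F,\cU F\rangle}{\langle F,\Theta^{-1}F\rangle}.
\]

\begin{lemma}
\label{lem:mean}
For $\alpha>0$ and all $c$, both $\Lambda_+(c)$ and $\Lambda_-(c)$ are less than $1$. Hence (S2) holds.
\end{lemma}

\begin{proof}
We vary $c$ with $\theta$ and $\alpha$ fixed. By~\eqref{eq:rate}, $\pi$ is weakly continuous in $c$, so $\Lambda_\pm$ are continuous. By~\eqref{eq:bhatt} they tend to $0$ both as $c\to0$ and as $c\to\infty$. We will show that if $\Lambda_\varsigma(c)=1$, then some maximizer $F$, held fixed, satisfies
\begin{equation}
\label{eq:cross}
\varsigma\,\frac{d}{dc}\big[c\,\langle F,\cU F\rangle\big]<0 .
\end{equation}
This is impossible at the smallest $c$ with $\Lambda_+=1$ and at the largest $c$ with $\Lambda_-=1$, so the lemma follows.

\emph{Step 1: the derivative of $\pi$.} Write $\pi(\Phi)=\int\Phi\,d\pi$. For even $\Phi\in C^2$ we claim that
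\begin{equation}
\label{eq:deriv}
c\,\frac{d}{dc}\pi(\Phi)=\sum_{j\ge1}\pi\big((PA_0)^j\Phi\big).
\end{equation}
Let $\pi'$ correspond to $c'$. Interpolate linearly between the intensities $c\pi$ and $c'\pi'$ of the children, and let $\bar A_0$ be $A_0$ with $\pi$ replaced by the average law of the root along the way. The Mecke formula gives $c(\pi'-\pi)(\Phi)=(c'\pi'-c\pi)(P\bar A_0\Phi)$. On even functions vanishing at $0$, with the norm $\|\Phi''\|_\infty$, some power of $PA_0$ has norm less than $1/2$ by~\eqref{eq:rate}. The same holds for $P\bar A_0$ when $c'$ is close to $c$. Iterating gives $c(\pi'-\pi)(\Phi)/(c'-c)=\sum_{j\ge1}\pi'((P\bar A_0)^j\Phi)$, and~\eqref{eq:deriv} follows by dominated convergence.

\emph{Step 2: a perturbation that does not decay.} For a perturbation $f$ of $m=m_*$, put
\[
F_f(z)=c\theta\,\E\Big[f\Big(\frac1{1+\theta mz}-1\Big)\Big].
\]
For $F\in\cH$ of parity $\varsigma$, comparing coefficients gives
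\begin{equation}
\label{eq:pair}
\E[fF(m)]=(\varsigma/c)\langle F_f,\Theta^{-1}F\rangle .
\end{equation}
With~\eqref{eq:dual} and self-adjointness, this yields $F_{f^+}=PA_1F_f$. Let $F^0$ be an eigenfunction of parity $\varsigma$ with eigenvalue $1$. Set $f_0=(1-m^2)F^0(m)$ and $f_{t+1}=f_t^+$. Then $\E[f_tF^0(m)]$ is a constant, and it is positive because $\pi$ has atoms at all the points $\theta^j$. So $\E f_t^2$ is bounded below, and $F_{f_t}$ converges in $\cH$ to a nonzero maximizer $F$.

\emph{Step 3: its second moment.} Let $(f_{(1)},m_1)$ and $(f_{(2)},m_2)$ be independent copies of $(f,m)$, where $f=f_t$. Put $s_i=\theta m_i$ and $Z_2=1+s_1s_2+(s_1+s_2)r$. Let $\Delta_i$ subtract from an expression its value at $s_i=0$. Define
\begin{equation}
\label{eq:phif}
\Phi_f(r)=c^2\theta^2\,\E\Big[f_{(1)}f_{(2)}\,\Delta_1\Delta_2\frac{1-r^2}{Z_2}\Big]=\varsigma\sqrt{1-r^2}\,\langle F_f,U_rF_f\rangle .
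\end{equation}
The second equality holds because $\sqrt{1-r^2}\,U_r$ maps $1/(1+s_2z)$ to $(1-r^2)/Z_2$ at $z=s_1$. The function $\Phi_f$ is even. Since $Z_2\neq0$ for complex $|s_1|,|s_2|<1$, Cauchy's estimates show that $\Phi_{f_t}$ converges in $C^2[-1,1]$ to $\Phi=\varsigma\sqrt{1-r^2}\langle F,U_rF\rangle$.

Now square~\eqref{eq:lin}, and apply the Mecke formula to single children and to pairs of children. For a test function $\chi$, with $M=s_1\oplus s_2\oplus r$, we obtain
\begin{equation}
\label{eq:second}
\E[(f^+)^2\chi(m)]=\E[f^2A_2\chi(m)]+X_f(\chi),\qquad
X_f(\chi)=c^2\theta^2\,\E\Big[f_{(1)}f_{(2)}\,\Delta_1\Delta_2\int\frac{1-r^2}{Z_2}(1-M^2)\chi(M)\,\pi(dr)\Big].
\end{equation}
The terms subtracted by $\Delta_1$ and $\Delta_2$ are those that involve the field. We use the kernel
\[
\chi_{m'}(m)=\frac{a^2}{1-a^2m^2},\qquad a=\theta m'.
\]
It is the even part of the second derivative of $(1+am)\log(1+am)$. Applying $A_0$ to that function, and using $(1+\theta mr)(1+a(\theta m\oplus r))=(1+ar)(1+\theta m(a\oplus r))$, we find
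\[
A_2\chi_{m'}=c\int\big[(1+ar)\chi_{a\oplus r}-\chi_r\big]\pi(dr).
\]
In other words, $A_2$ acting on $m$ equals $PA_0$ acting on $m'$. Moreover,
\[
(1-M^2)\chi_{m'}(M)=1-\frac12\sum_\pm\frac{1-a^2}{1\pm aM},\qquad
\frac{1-r^2}{Z_2(r)}\,\frac{1-a^2}{1+aM}=(1+ar)\frac{1-(r\oplus a)^2}{Z_2(r\oplus a)} .
\]
Comparing with~\eqref{eq:phif} gives $cX_f(\chi_{m'})=-(PA_0\Phi_f)(m')$. Therefore $\bar\chi=\int\chi_{m'}\pi(dm')$ satisfies $cX_f(A_2^j\bar\chi)=-\pi((PA_0)^{j+1}\Phi_f)$. Iterating~\eqref{eq:second}, and using~\eqref{eq:rate} and~\eqref{eq:deriv},
\begin{equation}
\label{eq:N}
c\,\E[f_t^2\bar\chi(m)]=c\,\E[f_0^2A_2^t\bar\chi(m)]-\sum_{j=1}^{t}\pi\big((PA_0)^j\Phi_{f_{t-j}}\big)\longrightarrow-c\,\frac{d}{dc}\pi(\Phi).
\end{equation}

\emph{Step 4: a square.} Expanding the numerator shows that
\[
\frac{c\theta^2}2\,\E\,\frac{(f_{(1)}m_2+f_{(2)}m_1)^2}{1+\theta m_1m_2}=c\,\E[f^2\bar\chi(m)]-\E[fF_f(m)] .
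\]
When the second root is revealed, $f_{(2)}=0$ and $|m_2|=1$. So the left side is at least $c\theta^2\alpha\,\E f_t^2/4$, which is bounded away from zero. By~\eqref{eq:pair}, $\E[f_tF_{f_t}(m)]\to\varsigma\langle F,\cU F\rangle=\pi(\Phi)$. With~\eqref{eq:N}, the right side tends to $-\frac d{dc}[c\,\pi(\Phi)]$. This is~\eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}, given Theorem~\ref{thm:general}]
Lemmas~\ref{lem:stringy} and~\ref{lem:mean} give stability. For fixed $t$, local convergence gives $\|\psi(t)-\widehat\psi\|^2\to\frac{c+1}2\E|m(t)-m_*|^2$, which we bound by~\eqref{eq:rate}. For $t\ge t_\eps$ the distance is at most $\eps$, and we let $\eps\to0$ slowly. Finally, it is known that for two groups and $\alpha>0$ the marginals after $t$ steps approach the posterior marginals when $n\to\infty$ and then $t\to\infty$~\cite{KMS,MX,YP}. Those of $\widehat\psi$ therefore do so too.
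\end{proof}

\subsection{Any number of groups below the Kesten-Stigum threshold}

\begin{proof}[Proof of Theorem~\ref{thm:hard}, given Theorem~\ref{thm:general}]
In this proof constants do not depend on $\alpha$. The functions $Z$ and $\Psi$ are smooth on a compact set, with $Z(u,\psi)=1$, $\Psi(u,\psi)=u+\theta(\psi-u)$ and $\Psi(r,u)=r$. Hence $Z|\Psi-r|^2\le(\theta^2+C|r-u|)|\psi-u|^2$.

We first recover the known fact that the beliefs stay weak~\cite{JM,GP}. Let $v_t=\E|\psi(t)-u|^2$. Let $r_s$ be the belief of the root at time $t+1$ when each child is kept with probability $s$. This is a martingale in $s$, so the Mecke formula gives $\frac d{ds}\E|r_s-u|^2\le(c\theta^2+C\,\E|r_s-u|)v_t$. Thus $\E|r_s-u|^2\le\alpha+Cv_t$, and in turn $v_{t+1}\le\alpha+(c\theta^2+C\sqrt{\alpha+v_t})v_t$. For small $\alpha$, induction gives $v_t\le2\alpha/(1-c\theta^2)$. In particular $\int|r-u|\,\pi(dr)=O(\sqrt\alpha)$.

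By~\eqref{eq:mecke}, the sum in (S1) is at most
\[
\Big(c\int\sup_\psi Z\|\partial_\psi\Psi\|^2\,\pi(dr)\Big)^\ell=\big(c\theta^2+O(\sqrt\alpha)\big)^\ell .
\]
If $F(u)=0$, the integrand $ZF(\Psi)\partial_\psi\Psi$ in~\eqref{eq:dual} has Lipschitz constant at most $(\theta^2+C|r-u|)\operatorname{Lip}F$ in $\psi$. So $PA$ contracts the Lipschitz constants of such $F$ by the factor $c\theta^2+O(\sqrt\alpha)$, which gives (S2). The bound on $\sup_t\|\psi(t)-u\|$ follows from the bound on $v_t$ and Theorem~\ref{thm:general}.
\end{proof}

\section{Results on the Network and the Fate of Small Perturbations}
\label{sec:network}

We now assume (S1) and (S2) and prove Theorem~\ref{thm:general}. If BP slowly left the cavity fixed point, a local limit taken at the exit time would be a nonzero trajectory on $T$ that has been small since time $-\infty$. We will rule out such trajectories. The argument must use the fact that they come from a random graph, because a perturbation on the tree with coherently chosen signs can grow.

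\subsection{Local limits}

Use the coordinates $y_e=\log\lambda(\psi^e)\in\R^k$ modulo constant vectors, with the norm $|y|=\max_ay_a-\min_ay_a$. They are bi-Lipschitz equivalent to $\psi^e$, and $|y_e|\le B=|\log(\cin/\cout)|$. The update is
\[
y_e(t+1)=\Gamma_e\Big(\sum_{e'\prec e}y_{e'}(t)-h(t)\Big),
\]
where $\Gamma_e(z)_a=\log\sum_bc_{ab}\e^{z_b}$ if the tail is unrevealed, and $\Gamma_e$ is constant otherwise. The derivative of $\Gamma_e$ is a stochastic matrix, and its norm is the largest total variation distance between two of its rows. This is at most $\kappa=1-\e^{-B}$. The second derivative is bounded.

Let $x=y-y_*$, and let $J_e$ be the derivative of $\Gamma_e$ at the cavity fixed point. As a stochastic matrix, $J_e$ is the posterior law of the label of the tail, given the label of the head and the observations in $T_e$. Write $\cF$ for the update of $x$ with the field switched off, and $(Jx)_e=J_e\sum_{e'\prec e}x_{e'}$ for its linearization. For a \emph{chain} $e_0\prec\cdots\prec e_\ell=e$ of length $\ell$, put $J(e,e_0)=J_{e_\ell}\cdots J_{e_1}$.

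If all side inputs to a chain are held at $y_*$, the map $y_{e_0}\mapsto y_e$ is constant or has the form $y\mapsto\log(Q\e^y)$ with $Q$ a positive matrix. A bounded change of $y$ tilts all rows of its derivative by the same bounded factor. Therefore
\begin{equation}
\label{eq:compare}
C^{-1}\|J(e,e_0)\|\le\|\partial y_e/\partial y_{e_0}\|\le C\|J(e,e_0)\|\qquad\textrm{whenever }|y_{e_0}|\le3B .
\end{equation}
The derivative at $y_{e_0}=0$ is independent of $T_{e_0}$ given the label of the head of $e_0$. Conditioning on that label changes expectations by a bounded factor. So (S1) implies, for $F\ge0$ and the sum over chains of length $\ell$ ending at the root,
\begin{equation}
\label{eq:ms}
\E\sum_{e_0}\|J(e,e_0)\|^2F(T_{e_0})\le C\rho^\ell\,\E F .
\end{equation}

Fix $\zeta$ with $\max(\kappa,\sqrt\rho)<\zeta<1$, and let $b=c+2$. The following quantity measures how atypical the surroundings of a node are:
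\[
W(i)=\sum\Big(\zeta^{-2\ell}\|J(e_\ell,e_0)\|^2+b^{-\ell}\Big).
\]
The sum is over all chains, of any length $\ell\ge0$, whose first or last edge touches $i$.

\begin{lemma}
\label{lem:moments}
All moments of $W(o)$ are finite.
\end{lemma}

\begin{proof}
Expand the $N$th power of either part of the sum over $N$-tuples of chains. Cut the union of a tuple at its branch points and at the ends of the chains. This leaves $O(N)$ segments, arranged in one of finitely many shapes. Norms are submultiplicative and $\|J_e\|\le\kappa<\zeta$. So on each segment we may keep the factor from one chain and bound all other factors by a constant. By~\eqref{eq:compare} we may evaluate the kept factor at input $0$. It then depends only on the segment and the side trees at its interior nodes. By the multivariate Mecke formula, these are independent for different segments, given the labels at their ends. A segment of length $\ell$ thus contributes $O((\rho/\zeta^2)^\ell)$ by (S1), or $O((c/b)^\ell)$ for the second part. Both are summable.
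\end{proof}

Give each node an independent uniform \emph{tag} in $[0,1]$, used only to order neighbors and break ties. From now on the marks of $G$ and $T$ consist of the tags, the labels and the revealed nodes.

For an integer $R\ge1$, let $\tau(i\to j)$ be the marked depth-$R$ tree of non-backtracking walks from $i$ that do not start towards $j$, with tags cut to $R$ bits. The \emph{type} of the half-edge at $i$ towards $j$ is the pair $(\tau(i\to j),\tau(j\to i))$. The type of an edge is the unordered pair. The type of a node is its truncated mark together with the multiset of its half-edge types.

Fix $R$, a finite list of types of positive limiting frequency, and a finite partition of $\R^d$ into rational boxes. Given $X\in(\R^d)^n$, color node $i$ by the box containing $X_i$, and set
\[
\cI(X)=\sum_{\textrm{node types }\tau}\frac{n_\tau}n\,D(\nu_\tau\,\|\,\gamma)+\sum_{\textrm{edge types }\tau}\frac{n_\tau}n\,I(\nu_\tau).
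\]
Here the sums run over the list, $n_\tau$ counts the nodes or edges of type $\tau$, and $\nu_\tau$ is the empirical law of their colors or pairs of colors. We symmetrize $\nu_\tau$ for a symmetric edge type. Also, $D$ is relative entropy, $I$ is mutual information, and $\gamma$ is the standard Gaussian law or the law of its color.

\begin{lemma}
\label{lem:good}
The marked graph converges locally in probability to $T$, and its average degree converges to $c$. There is a $C_0$ such that, for each fixed $\ell$ and each fixed $\cI$, with high probability:
\begin{enumerate}
\item[(a)] every subgraph with $s\le\e^{-C_0\ell}n$ nodes has at most $(1+1/\ell)s$ edges;
\item[(b)] $\int\e^{n\cI(X)}\,\gamma^{\otimes n}(dX)\le n^{O(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Local convergence is standard. For (a), the union bound for a given $s$ is $C^s(s/n)^{\lfloor s/\ell\rfloor+1}$, and these terms sum to $o(1)$ if $C_0$ is large.

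For (b) we use the colored configuration model of~\cite{BC}. Condition on the marks, the node types, and the edges whose type is not listed. Rematch the remaining half-edges, joining type $(\tau,\tau')$ to type $(\tau',\tau)$. By induction on the depth, this preserves all types. It also preserves the number of edges between any two groups, and hence the probability of the graph. So the matching is uniform, conditioned on giving a simple graph. The degrees involved are bounded and each listed type has linear size, so this last event has probability bounded below.

Fix a coloring. By Stirling's formula, a uniform matching produces given edge statistics with probability at most $n^{O(1)}\exp(-\sum n_\tau I(\nu_\tau))$. Under $\gamma^{\otimes n}$, given node statistics have probability at most $\exp(-\sum n_\tau D(\nu_\tau\|\gamma))$. There are $n^{O(1)}$ possible statistics, so Markov's inequality gives (b).
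\end{proof}

Call a deterministic sequence of marked graphs \emph{good} if it has all these properties, each for large enough $n$. A \emph{field} is a collection of vectors attached to the nodes or edges of $T$. It is \emph{realizable} if $(T,x)$ is the local weak limit of $(G_n,x_n)$ for some good sequence and some choice of $x_n$.

Realizable laws satisfy the mass transport principle~\cite{AL}. By diagonalization they are closed under weak limits. They are therefore also closed under adjoining any measurable equivariant function of $(T,x)$, since such a function is a limit in probability of continuous local ones.

For fields on edges we use the measure $\mu$ given by $\int F\,d\mu=\E\sum_{e\textrm{ with tail }o}F_e$. It has total mass $c+1$, and we write $\|\cdot\|_p$ for its $L^p$ norms.

\subsection{Perturbations on small sets}

Let $S$ be a finite subtree of $T$. Running $\cF$ or $J$ \emph{inside} $S$ means holding $x=0$ on all edges other than the directed edges of $S$ and the dummy edges of its nodes.

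\begin{lemma}
\label{lem:forest}
Suppose that $W\le K$ on $S$, where $K\ge2$, and that $|x_e|\le2B$ for all $e$. Then, inside $S$,
\[
\|\cF^Lx\|_{\ell^2}\le K^C\zeta^{L/2}\|x\|_{\ell^2}.
\]
The same bound holds for $J^L$ and arbitrary $x$.
\end{lemma}

\begin{proof}
The bound for $J^L$ follows from the one for $\cF^L$ by scaling $x$ to zero. Write $x(s)=\cF^sx$, and note that degrees in $S$ are at most $K$. Choose a root of $S$. Call an edge \emph{up} if it points towards the root, and \emph{down} otherwise. Dummy edges are down.

\emph{Up edges.} All predecessors of an up edge $e$ are up. Let $M=M_\ell(e)$ be the $\ell^2$ norm of $x(0)$ over the edges $\ell$ steps behind $e$. We claim that there is an $M_0=K^{-C}$ such that
\begin{equation}
\label{eq:light}
M\le M_0\quad\Longrightarrow\quad|x_e(\ell)|\le2\sqrt K\zeta^\ell M .
\end{equation}
Use induction on $\ell$. The linear part of $x_e(\ell)$ is at most $\sqrt K\zeta^\ell M$ by Cauchy-Schwarz. The Taylor remainder created at an edge $e'$ at time $s$ is at most $CK\sum_{e''\prec e'}|x_{e''}(s-1)|^2$. By induction, these remainders sum to at most $CK^2\zeta^{2s}M^2$ over the edges $e'$ that are $\ell-s$ steps behind $e$. Each reaches $e$ with a factor at most $\kappa^{\ell-s}$. Their total effect is at most $CK^2\zeta^\ell M^2$, which proves~\eqref{eq:light}.

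Now suppose that $M>M_0$. Call an edge $e'$ that is $\ell-s$ steps behind $e$ \emph{heavy} if $M_s(e')>M_0$. For each $s$ there are at most $M^2/M_0^2$ heavy edges. Apply $|x_{e'}(s)|\le\kappa\sum_{e''\prec e'}|x_{e''}(s-1)|$ repeatedly, stopping at time $0$ or at an edge that is not heavy. By~\eqref{eq:light},
\[
|x_e(\ell)|\le\frac{M^2}{M_0^2}\Big(2B\kappa^\ell+2K^{3/2}M_0\sum_s\kappa^{\ell-s}\zeta^s\Big)\le K^C\zeta^\ell M^2 .
\]
Taking the geometric mean with $|x_e(\ell)|\le2B$, we get $|x_e(\ell)|\le K^C\zeta^{\ell/2}M$ in both cases. Distinct up edges have disjoint sets of edges $\ell$ steps behind them. So the $\ell^2$ norm of $x(\ell)$ on up edges is at most $K^C\zeta^{\ell/2}\|x\|_{\ell^2}$.

\emph{Down edges.} A down edge has at most one down predecessor. Follow these back from $e=e_L$ through $e_{L-1},e_{L-2},\ldots$, until time $0$ or the root. Switch on the perturbation at $e_0$, if there is one, and then the side inputs in order of time. Each change travels to $e$ past unperturbed side inputs, so~\eqref{eq:compare} gives
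\[
|x_e(L)|\le C\|J(e,e_0)\|\,|x_{e_0}(0)|+C\sum_{s\ge1}\|J(e,e_s)\|\sum_{e'\prec e_s,\ e'\textrm{ up}}|x_{e'}(s-1)| .
\]
For fixed $e_s$ we have $\sum_e\|J(e,e_s)\|^2\le K\zeta^{2(L-s)}$. The term with index $s$ therefore has $\ell^2$ norm at most $K^C\zeta^{L-s}\zeta^{s/2}\|x\|_{\ell^2}$, and we sum over $s$.
\end{proof}

From now on $L$ is large and $K=\e^{\eta L}$. The constant $\eta>0$ is so small that each factor $K^C$ below is at most $\zeta^{-L/4}$. The \emph{cone} of $e$ is the union of the chains of length at most $L$ that end at $e$. Let $\cB_L$ be the set of edges whose cone contains a node with $W>K$.

At most $b^LW(i)$ chains of length at most $L$ start or end at a node $i$. By Lemma~\ref{lem:moments} and mass transport, $\mu(\cB_L)$ tends to zero faster than any exponential. Let $(\Sigma_Lx)_e=\sum_{e_0}|x_{e_0}|$, summed over chains of length $L$. This dominates both $J^Lx$ and $\cF^Lx$. The same facts and H\"older's inequality give $\|\Sigma_Lx\|_{p'}\le C_{p,p'}^L\|x\|_p$ for $p'<p$. Hence for each $p>2$,
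\begin{equation}
\label{eq:bad}
\|1_{\cB_L}\Sigma_Lx\|_2\le\eps_L\|x\|_p ,
\end{equation}
where $\eps_L\to0$ faster than any exponential.

\begin{lemma}
\label{lem:small}
There is a $C_1$ such that for large $L$, every realizable $x$ and every measurable set $E$ of edges with $\mu(E)\le\e^{-C_1L}$,
\[
\|1_EJ^Lx\|_2\le\zeta^{L/4}\|x\|_2+\eps_L\|x\|_p .
\]
The same bound holds for $\cF^L$ if $|x|\le2B$.
\end{lemma}

\begin{proof}
By~\eqref{eq:bad} we may assume that $E$ avoids $\cB_L$. Realize $E$ by sets $E_n$ in a good sequence. After discarding $o(n)$ edges, their cones are trees with at most $2Kb^L$ nodes that meet no cycle shorter than $100L$. If $C_1$ is large, the union of these cones is small enough for Lemma~\ref{lem:good}(a) with $\ell=100L$.

Every nonempty subgraph of this union has a node of degree at most one, or a path of $20L$ edges whose interior nodes have degree two. Indeed, suppose it has $s$ nodes, minimum degree two, and no component that is a cycle. Suppressing the nodes of degree two leaves at most $3s/\ell$ edges, so one of them was a path of length at least $\ell/3$.

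Dismantle the union by repeatedly deleting such a node or the interior of such a path. On each deleted path, color edge number $5L$ red and edge number $15L$ blue. Every cycle contains the whole of the first deleted path whose interior it meets. So removing the red edges leaves a forest, and so does removing the blue ones.

No cone contains both colors. Otherwise a path of at most $2L+2$ edges would have a red and a blue end edge. It is too short to contain a deleted path, so it survives intact until the first of its two end edges is deleted. At that moment it must lie within the deleted path, which is impossible because the two colors there are $10L$ apart.

Thus $E_n$ splits into two parts, and the cones of each part lie in a forest. Removing $n/N$ nodes from a forest leaves components of size at most $N$. Discard the edges whose cones contain a removed node; their density tends to zero as $N\to\infty$. Now pass to the local limit. The cones of each remaining part form finite subtrees on which $W\le K$, and on that part the dynamics agrees with the dynamics inside these subtrees. Apply Lemma~\ref{lem:forest} to each subtree, average by mass transport, and let $N\to\infty$.
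\end{proof}

Enlarge $C_1$ so that $b\,\e^{-C_1/4}<\zeta^{1/4}$. Then fix $p>2$ so close to $2$ that $\beta=1/2-1/p$ satisfies $\e^{\beta C_1}\zeta^{1/4}<1$. For a field $f$, let $a_L(f)$ be the supremum of $\|1_Ef\|_2$ over sets with $\mu(E)\le\e^{-C_1L}$.

\begin{lemma}
\label{lem:holder}
Let $Y_2$ and $Y_p<\infty$ be the suprema of $\|f\|_2$ and $\|f\|_p$ over a family of fields. Suppose that $a_L(f)\le2\zeta^{L/4}Y_2+2\eps_LY_p$ for every $f$ in the family and all $L\ge C$. Then $Y_p\le CY_2$.
\end{lemma}

\begin{proof}
Cut the decreasing rearrangement of $|f|$ at the points $\e^{-C_1L}$. Interpolating between $L^2$ and $L^\infty$ on each piece gives
\[
\|f\|_p\le\e^{\beta C_1L_0}\|f\|_2+\sum_{L\ge L_0}\e^{\beta C_1(L+1)}a_L(f).
\]
For a large constant $L_0$, the right side is at most $CY_2+Y_p/2$.
\end{proof}

\subsection{Perturbations that cannot be predicted locally}

\begin{lemma}
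\label{lem:entropy}
Let $H$ be a symmetric operator on $\ell^2(T;\R^d)$ that is a measurable equivariant function of the marked tree. Suppose that $\gamma_0\preceq H\preceq\gamma_1$ for constants $\gamma_0,\gamma_1>0$. Suppose also that for $i\neq j$ the block $H_{ij}$ vanishes unless $i$ and $j$ are adjacent and have degrees below a fixed bound. If $g$ is a bounded realizable field on nodes with $\E[g_o\mid T]=0$, then $\E[g_o\cdot(Hg)_o]\ge0$.
\end{lemma}

\begin{proof}
The idea is that shifting a Gaussian field by $g$ leaves its entropy unchanged, but changes its Bethe entropy by the quadratic form of $H$. Write $\Ent$ for differential entropy, and define
\[
s(X)=\E\Big[\Ent(X_o\mid T)-\frac12\sum_{j\sim o}I(X_o;X_j\mid T)\Big].
\]
Given $T$, let $Y$ be a centered Gaussian field with covariance $\Sigma=H^{-1}$, independent of $g$. It is a Markov field on a tree. So, writing $\Sigma_{[i]}$ and $\Sigma_{[ij]}$ for its marginal covariances,
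\begin{equation}
\label{eq:markov}
H=\sum_i\Sigma_{[i]}^{-1}+\sum_{\textrm{edges }ij}\Big(\Sigma_{[ij]}^{-1}-\Sigma_{[i]}^{-1}-\Sigma_{[j]}^{-1}\Big).
\end{equation}

We first note that $s(Y)=\frac12\E\operatorname{tr}[\log(2\pi\e\Sigma)]_{oo}$. To see this, multiply the off-diagonal blocks of $H$ by a parameter in $[0,1]$, which preserves the bounds on $H$. The two sides agree at $0$. By~\eqref{eq:markov} and mass transport, both have derivative $\frac12\E\operatorname{tr}[H\dot\Sigma]_{oo}$.

Realize $g$ and $H$ by bounded $g_n$ and uniformly bounded symmetric $H_n$ on a good sequence. Let $Y_n$ be centered Gaussian with covariance $1/\max(H_n,\gamma_0)$, defined by functional calculus, and put $X_n=Y_n+\eps g_n$. Polynomial approximation of this function and of its logarithm shows that $X_n$ converges locally to $Y+\eps g$, and that $\Ent(X_n)/n=\Ent(Y_n)/n\to s(Y)$. The empirical local statistics of $X_n$ concentrate, by the Gaussian Poincar\'e inequality.

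Lemma~\ref{lem:good}(b) and the Gibbs variational inequality give
\[
D(X_n\,\|\,\gamma^{\otimes n})\ge n\,\E\,\cI(X_n)-O(\log n).
\]
Divide by $n$ and let $n\to\infty$. Then enlarge the list of types, let $R\to\infty$ by martingale convergence, and refine the partition by monotone convergence. The second moments cancel between the two sides, leaving
\begin{equation}
\label{eq:bethe}
s(Y)\le s(Y+\eps g).
\end{equation}

Finally, condition on $T$ and consider a single node or edge, with marginal covariance $\Sigma'$. Since $g$ is bounded and centered, the $\chi^2$ divergence of $Y+\eps g$ from $Y$ there is $O(\eps^4)$. Its entropy therefore exceeds that of $Y$ by $\frac{\eps^2}2\E[g\cdot\Sigma'^{-1}g\mid T]+O(\eps^4)$. By~\eqref{eq:markov},
\[
s(Y+\eps g)-s(Y)=\frac{\eps^2}2\E[g_o\cdot(Hg)_o]+O(\eps^4),
\]
and~\eqref{eq:bethe} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:tempered}
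If $g$ is a realizable field on edges with $\E[g_e\mid T]=0$, then $\|J^Lg\|_2\le\zeta^{L/4}\|g\|_2+\eps_L\|g\|_p$ for large $L$.
\end{lemma}

\begin{proof}
Let $\bar J$ be the restriction of $J$ to edges all of whose endpoints have $W\le K$. It is bounded, and $\bar J^Lg=J^Lg$ outside $\cB_L$. By~\eqref{eq:bad} it suffices to bound $\bar J^Lg$. Truncating and recentering, we may assume that $g$ is bounded.

Use Euclidean norms on $\R^k$ modulo constants. By Lemma~\ref{lem:forest}, $\bar J^L$ has norm at most $\vartheta/2$ on $\ell^2(T)$, where $\vartheta=K^C\zeta^{L/2}$. So for a large constant $N$ the quadratic form
\[
\vartheta^2\|x(0)\|^2_{\ell^2}-\|x(L)\|^2_{\ell^2}+N\sum_{s<L}\|x(s+1)-\bar Jx(s)\|^2_{\ell^2}
\]
on the retained edges is uniformly positive definite.

Store $x_e(0),\ldots,x_e(L)$ at the head of $e$, or at its tail if $e$ is a dummy edge. Order the slots at each node by the tags, and pad to a fixed dimension with slots on which the form is the identity. The form then couples only adjacent nodes of bounded degree. Apply Lemma~\ref{lem:entropy} to $x(s)=\bar J^sg$, with zeros in the padding. This field is centered given $T$, and the last sum vanishes on it. We get $\|\bar J^Lg\|_2\le\vartheta\|g\|_2$.
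\end{proof}

\subsection{No small perturbation lasts forever}

\begin{proposition}
\label{prop:rigid}
There is a $\delta_0>0$ with the following property. Let $(\psi(t))_{t\le0}$ be a realizable solution of~\eqref{eq:bp} on $T$, with field $h(t)=c\,\E\lambda(\psi^{o\to\emptyset}(t))$. If $\sup_t\|\psi(t)-\psi_*\|_2\le\delta_0$, then $\psi(t)=\psi_*$ for all $t$.
\end{proposition}

\begin{proof}
\emph{Step 1: linearization.} Let $\delta=\sup_t\|x(t)\|_2$. Then $|h(t)|\le C\delta$, so $x(t)$ differs from $\cF^Lx(t-L)$ by at most $C\delta b^LW$ at each edge. On a set of measure $\e^{-C_1L}$ this difference has $L^2$ norm at most $C\delta b^L\e^{-C_1L/4}\le\zeta^{L/4}\delta$. Lemmas~\ref{lem:small} and~\ref{lem:holder} give $\sup_t\|x(t)\|_p\le C\delta$.

Suppose that there are nonzero solutions with $\delta\to0$. Shift time so that $\|x(0)\|_2\ge\delta/2$, divide by $\delta$, and take a weak limit. The $L^p$ bound makes the squares uniformly integrable. We obtain a nonzero realizable field, again called $x$, that is bounded in $L^p$ and solves
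\begin{equation}
\label{eq:linear}
x_e(t+1)=(Jx(t))_e-J_e\,\dot h(t).
\end{equation}
Here $\dot h(t)$ is the linearized field, which is deterministic. We show that this is impossible.

\emph{Step 2: $x_e$ depends only on $T_e$.} Let $V_j$ be the space of fields whose value at $e$ is determined by the marked tree $T_e$ and the marked ball of radius $j$ about the tail. Let $\Pi_j$ be the conditional expectation onto $V_j$. Then $J$ maps $V_{j+1}$ into $V_j$, and the last term of~\eqref{eq:linear} lies in $V_0$. So $g_j(t)=(1-\Pi_j)x(t)$ satisfies
\begin{equation}
\label{eq:tri}
g_j(t)=(1-\Pi_j)J^Lg_{j+L}(t-L).
\end{equation}
Put $\delta_j=\sup_t\|g_j(t)\|_2$, which is nonincreasing in $j$. Conditional expectations do not increase $a_L$, by Jensen's inequality. Hence~\eqref{eq:tri} and Lemma~\ref{lem:small} allow us to apply Lemma~\ref{lem:holder} to the family $\{g_i(t):i\ge j,\ t\le0\}$. We get $\|g_i(t)\|_p\le C\delta_j$ for $i\ge j$, with $C$ independent of $j$.

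Suppose that $\delta_j>0$ for all $j$, and fix a large $L$. By~\eqref{eq:tri} there are times $t_j$ such that $g^{(j)}=g_{j+L}(t_j)/\delta_j$ satisfies
\[
\|g^{(j)}\|_2\le1,\qquad\|g^{(j)}\|_p\le C,\qquad\|J^Lg^{(j)}\|_2\ge1/2 .
\]
A weak limit $g$ is realizable and satisfies the same bounds, by uniform integrability. It is orthogonal to every bounded local function of the marked tree, so $\E[g_e\mid T]=0$. This contradicts Lemma~\ref{lem:tempered}.

Therefore $x(t)\in V_j$ for some $j$ and all $t$. Applying~\eqref{eq:linear} $j$ times gives $x(t)\in V_0$. So $x_e(t)=f_t(T_e)$, and $f_{t+1}=f_t^+$ as in~\eqref{eq:lin}, up to the change of coordinates.

\emph{Step 3: the hidden labels do not help.} The function $f_t$ may depend on hidden labels and tags. Let $O$ and $O_e$ denote the observations in $T$ and $T_e$. Iterating~\eqref{eq:linear},
\begin{equation}
\label{eq:unroll}
f_t(T)=\sum_{e_0}J(e_L,e_0)f_{t-L}(T_{e_0})+(\textrm{a function of }O),
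\end{equation}
where the sum is over chains ending at $e_L=(o\to\emptyset)$. Given $O$, the transition matrix from $\sigma_o$ to the label of the head of $e_0$ is $J(e_{L-1},e_0)$. So, as $a$ varies, $\E[f_t\mid O,\sigma_o=a]$ changes by at most
\[
C\sum_{e_0}\|J(e_{L-1},e_0)\|^2\,\E\big[\,|f_{t-L}(T_{e_0})|\,\big|\,O_{e_0}\big].
\]
By~\eqref{eq:ms} this has expectation $O(\rho^L)$. Letting $L\to\infty$ gives $\E[f_t\mid O,\sigma_o]=\E[f_t\mid O]$. It follows that $\E[f_t\mid O]$ also solves~\eqref{eq:lin}. Beliefs are sufficient statistics for labels, so $\varphi_t=\E[f_t\mid\psi_*]$ solves $\varphi_{t+1}=\cM\varphi_t$. By (S2), $\E[f_t\mid\psi_*,\sigma_o]=\varphi_t=0$.

\emph{Step 4: the variance.} We now know that $\dot h=0$, so the last term of~\eqref{eq:unroll} vanishes. Condition on the tree and its labels to depth $L$, the remaining marks above that depth, and the beliefs at that depth. The terms of the sum are then independent and centered. By~\eqref{eq:ms}, $\E|f_t|^2\le C\rho^L\,\E|f_{t-L}|^2\to0$. Hence $x=0$, a contradiction.
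\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\psi^\circ$ be the result of $R_n$ iterations from the prior, where $R_n\to\infty$ so slowly that $(G,\psi^\circ)$ converges locally to $(T,\psi_*)$. For any trajectory put $d(t)=\|\psi(t)-\psi^\circ\|$. Messages are bounded and degrees are uniformly integrable. So, up to $o(1)$, the BP map has a modulus of continuity $\omega$ that does not depend on $n$. In particular $d(t+1)\le\omega(d(t))+o(1)$.

For each $\eps>0$ there is an $N_\eps$ such that, with high probability, every trajectory satisfies
\begin{equation}
\label{eq:window}
d(s)\le\delta_0\ \textrm{ for all }s\in[t-N_\eps,t]\quad\Longrightarrow\quad d(t)\le\eps .
\end{equation}
Otherwise, by Lemma~\ref{lem:good}, we could select a good sequence along which $\psi^\circ$ converges to $\psi_*$ and~\eqref{eq:window} fails for longer and longer windows. A local limit would contradict Proposition~\ref{prop:rigid}.

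Choose $\eps_0$ with $\omega(\eps_0)<\delta_0$. Then choose $\delta_1>0$ so that $d(0)\le\delta_1$ implies $d(t)\le\delta_0$ for $t\le N_{\eps_0}$. By~\eqref{eq:window} and induction, such a trajectory has $d(t)\le\delta_0$ for all $t$. Hence $d(t)\le\eps$ for all $t\ge N_\eps$. The trajectory from the prior comes within $\delta_1/2$ of $\psi^\circ$ in a bounded number of steps. By continuity, those that start within a small $\delta$ of the prior come within $\delta_1$.

It remains to find an exact fixed point. We use Horn's theorem~\cite{Horn} in the following form. Let $S_0\subset S_1\subset S_2$ be nonempty convex sets, with $S_0$ and $S_2$ compact and $S_1$ open in $S_2$. If all sufficiently high iterates of a continuous map $S_2\to S_2$ send $S_1$ into $S_0$, then the map has a fixed point in $S_0$. Take $S_2$ to be the set of all message configurations, $S_1=\{d<\delta_1\}$ and $S_0=\{d\le\delta_1/2\}$. The resulting fixed point $\widehat\psi$ satisfies $\|\widehat\psi-\psi^\circ\|=o(1)$ by~\eqref{eq:window}. We may therefore replace $\psi^\circ$ by $\widehat\psi$ throughout.
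\end{proof}

\section{Conclusion and discussion}
\label{sec:con}

We have shown that when the cavity fixed point is linearly stable on the tree, parallel BP started near the prior approaches it in mean square and stays there, however many times its messages travel around the loops of the network. For two groups with positive edge intensities, any positive fraction of revealed labels makes the fixed point stable. The convergence time at tolerance $\eps$ is then $O(\alpha^{-1}\log((c+1)/\eps))$ at every signal strength. For any number of groups, below the Kesten-Stigum threshold and for small $\alpha$, the same stability keeps BP at an inaccurate fixed point.

Several parts of the numerical picture in~\cite{ZMZ} are not covered. We do not prove that every message converges, and we do not treat sequential updates or random initial messages far from the prior. The assumption $\cin>0$ excludes planted coloring. For $k\ge3$ we have not shown that (S1) and (S2) hold all the way up to the line of discontinuities. By Theorem~\ref{thm:general}, doing so would establish convergence on the whole inaccurate side of that line, and it is now a question about the tree alone.

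\end{document}
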